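# Sharp Flatness Conditions for the Convergence of a Three-Term Gradient Method with Subspace Techniques

Claude

*Autonomous unpublished manuscript*

The three-term subspace method TCGS of Yao, Wu, Yang, and Xu was shown to satisfy $\liminf\|g_k\|=0$ for uniformly convex functions with Lipschitz gradient. We consider functions that are only continuously differentiable with a bounded level set, and we replace the search direction only if it is not a descent direction. The Wolfe steps must satisfy a limiting condition, which is automatic for quasiconvex functions and is enforced for all functions by a bracketing search. We prove that $\lim\|g_k\|=0$ provided that two explicit inequalities hold on the line segments along which the objective is constant. One limits the variation of the gradient, and the other limits the length of the segment. For strong Wolfe steps of this kind, both constants are best possible. In particular, the method can fail on a convex function that is strictly convex except along one segment. Under the original hypotheses, we also obtain an explicit linear rate.

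## 1. Introduction

Consider the unconstrained problem
$$\min_{x\in\mathbb R^n}f(x),\tag{1}$$
where $f$ is continuously differentiable. Conjugate gradient (CG) and subspace methods generate iterates
$$x_{k+1}=x_k+\alpha_kd_k,\qquad \alpha_k>0.\tag{2}$$
We write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$, and $y_k=g_{k+1}-g_k$. For $0<\rho\le\sigma<1$, the Wolfe conditions [2] are
$$f_{k+1}\le f_k+\rho g_k^Ts_k,\tag{3}$$
$$g_{k+1}^Ts_k\ge\sigma g_k^Ts_k.\tag{4}$$
The strong Wolfe conditions are (3) and
$$|g_{k+1}^Ts_k|\le\sigma|g_k^Ts_k|.\tag{5}$$
Throughout the paper,
$$c_\sigma=\frac{(1-\sigma)^2}{1+\sigma},\qquad T=\begin{cases}\sigma/(1-\sigma),&\text{if all steps satisfy (5)},\\ \max\{1,\sigma/(1-\sigma)\},&\text{otherwise.}\end{cases}\tag{6}$$

Subspace CG methods originate with Yuan and Stoer [3]. Andrei [4] studied a three-term version on uniformly convex functions. Yao et al. [1] introduced TCGS, whose direction lies in the span of $g_{k+1}$, $s_k$, and $g_k$. Their main theorem gives $\liminf\|g_k\|=0$ under uniform convexity, a Lipschitz gradient, and strong Wolfe steps. Dai and Liao [5] had proved convergence under uniform convexity for their untruncated extension of the Hestenes–Stiefel (HS) method [6].

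Convexity cannot simply be deleted. With exact line searches, TCGS is the Polak–Ribière–Polyak (PRP) method, for which Powell [7] gave nonconvex counterexamples with bounded level sets. Diao [8] treats arbitrary Wolfe constants, with unbounded iterates. Results for general functions therefore usually alter the direction, by truncation [5, 9] or by switching among subspaces [10]. For the unaltered PRP formula, Powell [11] proved $\liminf\|g_k\|=0$ when the searches are exact and $s_k\to0$. Grippo and Lucidi [12] designed a special line search under which all limit points are stationary. Linear rates for PRP with exact searches on uniformly convex functions are given in [13].

We keep the TCGS formula and locate the obstruction to convergence in the *level segments* of $f$, that is, the nondegenerate line segments on which $f$ is constant. Let $f$ have a bounded level set, and let the steps satisfy the limiting condition of Assumption 3 below. Theorem 1 gives $\lim\|g_k\|=0$ if the gradients $h\ne0$ and $g$ at the ends of each level segment $[x,x']$ satisfy
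$$\|g-h\|^2<c_\sigma\|g\|\|h\|,\qquad\text{and}\qquad T\|x'-x\|<\sqrt3\,\|h\|\ \text{ when } g=h.$$
It requires neither convexity, a Lipschitz gradient, sufficient descent, nor $s_k\to0$. For strong Wolfe steps, Theorems 3 and 4 show that neither $\sqrt3$ nor $c_\sigma$ can be increased. We know of no earlier sharp criterion of this kind for TCGS or the Dai–Liao method.

Two ingredients come from earlier work. Ortega and Rheinboldt [14] excluded level segments altogether, through their hemivariate functionals, in order to obtain $s_k\to0$. Gilbert and Nocedal [9] exploited the fact that long CG directions turn slowly.

The paper is organized as follows. Section 2 reformulates the direction, and Section 3 states the algorithm. Section 4 proves convergence and the linear rate. Section 5 establishes sharpness.

## 2. Reformulation of the Search Direction

When a single step is discussed, we write $h=g_k$, $g=g_{k+1}$, $s=s_k$, and $y=y_k$. Let $\Omega_{k+1}=\operatorname{span}\{g,s,h\}$. The vector proposed in [1] is
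$$p=p_{k+1}=-g+as+bh.\tag{7}$$

*Case I.* $\dim(\Omega_{k+1})=3$. The coefficients solve
$$a\,s^Ty+b\,h^Ty=g^Ty-g^Ts,\qquad a\,h^Ty+b\,\eta=\omega-g^Th,\tag{8}$$
where
$$\eta=\frac{3\|y\|^2\|h\|^2}{2s^Ty},\qquad \omega=g^T\Big(I+\frac{yy^T}{s^Ty}-\frac{ss^T}{s^Ts}\Big)h.$$

*Case II.* $\dim(\Omega_{k+1})\le2$. Here $b=0$, and the first equation of (8) gives $a$.

Define
$$u_k=\frac{d_k}{\|d_k\|},\qquad \nu=\nu_k=-g_k^Tu_k,\qquad \tau=\frac{g^Ts}{s^Ty},\qquad w=g-bh.$$
Let $A$, $B$, and $C$ be the cosines of the angles between $s$ and $y$, between $h$ and $y$, and between $h$ and $s$. Thus $C=-\nu/\|h\|$.

**Lemma 1.** *Suppose that $\nu>0$ and (4) holds. Then $s^Ty>0$, $|\tau|\le T$, and*
$$0<1-\tau=\frac{\nu\|s\|}{s^Ty}\le\frac1{1-\sigma},\tag{9}$$
$$p=-w+as,\qquad a=\frac{w^Ty}{s^Ty}-\tau,\qquad y^Tp=-g^Ts,\tag{10}$$
$$-g^Tp=w^T(g-\tau y)+\tau^2s^Ty,\tag{11}$$
$$\|p\|\le\|w\|+T\|s\|+(1-\tau)|w^Ty|/\nu.\tag{12}$$
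*In Case I,*
$$b=\tau\frac{\|s\|}{\|h\|}\cdot\frac{A(B-AC)}{3/2-B^2}.\tag{13}$$
*In both cases,*
$$|b|\le T\frac{\|s\|}{\|h\|}\min\Big\{2A,\ \frac1{\sqrt3}+\frac{4\nu}{\|h\|}\Big\}.\tag{14}$$

*Proof.* Condition (4) gives $s^Ty\ge(1-\sigma)\nu\|s\|$, and hence (9). Under (5), we also have $\tau\le\sigma/(1+\sigma)$. Thus $|\tau|\le T$. The first equation of (8) gives (10), from which (11) and (12) follow. Cramer's rule gives
$$b=\frac{g^Ts\,\big[h^Ty-(h^Ts)(s^Ty)/\|s\|^2\big]}{\frac32\|y\|^2\|h\|^2-(h^Ty)^2},$$
which is (13).

The number $B-AC$ is the inner product of $h/\|h\|$ with the projection of $y/\|y\|$ onto $s^\perp$. Hence $|B-AC|\le1$, which gives the first bound in (14). The Gram matrix of $s/\|s\|$ and $h/\|h\|$ has largest eigenvalue $1+|C|$, so $A^2+B^2\le1+|C|$. Therefore
$$\tfrac32-B^2\ge\tfrac12(3A^2+B^2)-\tfrac32|C|\ge\sqrt3\,|AB|-\tfrac32|C|.$$
Since $3/2-B^2\ge1/2$, the last fraction in (13) has modulus at most $1/\sqrt3+(2+\sqrt3)|C|$. ∎

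## 3. The TCGS Algorithm and a Bracketing Line Search

**Algorithm 1 (TCGS).**

- Step 1: choose $x_0$, and set $d_0=-g_0$ and $k=0$.
- Step 2: stop if $g_k=0$.
- Step 3: compute $x_{k+1}$ by (2), with a step satisfying (3) and (4).
- Step 4: if $g_{k+1}^Tp_{k+1}<0$, set $d_{k+1}=p_{k+1}$. Otherwise, if $g_{k+1}\ne0$, take any descent direction.
- Step 5: increase $k$ by one and return to Step 2.

Lemma 1 of [1] asserts that $p_{k+1}$ is always a descent direction. Its proof compares the model value with the value at $0$, which need not belong to the affine set over which the model is minimized. We therefore include the replacement in Step 4. It changes nothing on a run where that assertion holds, and it is never used in Section 5.

The method in [1] also rescales the step as in [15], although its analysis uses the line search inequality at $x_{k+1}$. Here $\alpha_k$ is the step actually taken. A rescaled step is covered when it meets the stated conditions, and nothing is claimed otherwise.

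For nonconvex functions, one may use the following search, in which $\rho<\sigma$. It is a standard bracketing scheme with the auxiliary function of Moré and Thuente [16]. Its increments $\delta_k>0$ tend to zero, as slowly as desired.

**Algorithm 2 (line search).**

- Step 1: let $\psi(t)=f(x_k+tu_k)-f_k+\rho\nu_kt$, and set $l=0$ and $r=\infty$.
- Step 2: set $t=l+\delta_k$ if $r=\infty$, and $t=(l+r)/2$ otherwise.
- Step 3: if $\psi(t)<\psi(l)$ and $|\nabla f(x_k+tu_k)^Tu_k|\le\sigma\nu_k$, return $s_k=tu_k$.
- Step 4: if $\psi(t)<\psi(l)$ and $\psi'(t)<0$, set $l=t$. Otherwise set $r=t$. Return to Step 2.

## 4. Convergence Analysis

We consider infinite runs, since a finite run ends at a stationary point.

**Assumption 1.** The function $f$ is continuously differentiable, and $D=\{x:f(x)\le f_0\}$ is bounded.

**Assumption 2.** Whenever $[x,x']\subset D$ is a level segment, $h=\nabla f(x)\neq0$, and $g=\nabla f(x')$, we have
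$$\|g-h\|^2<c_\sigma\|g\|\|h\|,\tag{15}$$
$$T\|x'-x\|<\sqrt3\,\|h\|\quad\text{if } g=h.\tag{16}$$

Both inequalities hold trivially when $x=x'$. The last assumption concerns the steps.

**Assumption 3.** If $x_k\to x$ and $x_{k+1}\to x'$ along a subsequence and $\nabla f(x)\ne0$, then $f$ is constant on $[x,x']$.

**Lemma 2.** *Under Assumption 1, $f_k$ decreases to a limit $f_\infty$, $g_k^Ts_k\to0$, and $\nu_k\to0$.*

*Proof.* The first two claims follow from (3), so $\nu_k\|s_k\|\to0$. If $\nu_k$ stayed away from zero on a subsequence, then $s_k\to0$ on it. Uniform continuity of $\nabla f$ on $D$ would give $y_k\to0$. This contradicts $(1-\sigma)\nu_k\le\|y_k\|$, which follows from (4). ∎

**Lemma 3.** *Let Assumption 1 hold.*

*(i) If $f$ is quasiconvex, all Wolfe steps satisfy Assumption 3.*

*(ii) For any $f$, Algorithm 2 terminates with a strong Wolfe step, and its steps satisfy Assumption 3.*

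*Proof.* (i) By Lemma 2, $f(x)=f(x')$ and $h^T(x'-x)=0$, where $h=\nabla f(x)$. Quasiconvexity gives $f\le f(x)$ on $[x,x']$. If $f(z)<f(x)$ at a point $z$ of this segment, then $f(z+\epsilon h)<f(x)$ for small $\epsilon>0$. Quasiconvexity then gives $0\ge h^T(z+\epsilon h-x)=\epsilon\|h\|^2$, a contradiction.

(ii) Since $\psi(l)\le0$, the point $x_k+lu_k$ stays in $D$. If the search did not stop, $r$ would therefore become finite, and $l$ and $r$ would converge to a common limit. At every stage with finite $r$, either $\psi(r)\ge\psi(l)$ or $\psi'(r)\ge0$. Every left endpoint satisfies $\psi'(l)\le(\rho-\sigma)\nu_k<0$, because it is either $0$ or a rejected point with $\psi'<0$. By continuity, $\psi'<0$ on $[l,r]$ eventually, a contradiction.

The accepted $t$ satisfies (3) and (5). Each nonnegative multiple $i\delta_k<t$ has been a left endpoint, so $\psi(t)\le\psi(i\delta_k)\le0$. This implies
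$$f_{k+1}\le f(x_k+i\delta_ku_k)\le f_k.$$
Since $\delta_k\to0$, every point of $[x,x']$ is a limit of such grid points. Hence $f=f_\infty$ on $[x,x']$. ∎

Let $\bar t>1$ solve $\bar t+1/\bar t=2+c_\sigma$, and define $\gamma$ by $\bar t^{\,\gamma}=(\bar t-\sigma)/\sqrt{c_\sigma\bar t}$.

**Lemma 4.** *If $g$ and $h$ satisfy (15), then $g^Th>0$, and $t=\|g\|/\|h\|$ satisfies*
$$\sigma<1/\bar t<t<\bar t,\qquad \frac{\|g-h\|}{\|g\|-\sigma\|h\|}<t^{-\gamma}.\tag{17}$$

*Proof.* Since $c_\sigma<1$, (15) gives $g^Th>0$. It also gives $(t-1)^2<c_\sigma t$, that is, $1/\bar t<t<\bar t$. Next,
$$(\bar t-\sigma)(1/\bar t-\sigma)=(1-\sigma)^2-\sigma c_\sigma=c_\sigma,$$
so $1/\bar t>\sigma$. The function $\ln\big((t-\sigma)/\sqrt{c_\sigma t}\big)$ is concave in $\ln t$. By the last identity, it equals $\gamma\ln t$ at both $t=\bar t$ and $t=1/\bar t$. Hence $(t-\sigma)/\sqrt{c_\sigma t}\ge t^\gamma$ between these points, and (15) gives (17). ∎

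The next lemma shows that the weighted slope $V_k=\nu_k\|g_k\|^{-\gamma}$ eventually grows geometrically as long as the gradient stays away from zero.

**Lemma 5.** *Let Assumptions 1–3 hold, and let $\epsilon>0$. There are $r_0>0$ and $q\in(0,1)$ such that, for all large $k$ with $\|g_k\|\ge\epsilon$,*
$$\|g_{k+1}\|\ge\epsilon/\bar t,\qquad -g_{k+1}^Tp_{k+1}\ge r_0,\qquad V_k\le qV_{k+1}.\tag{18}$$
*In particular, $d_{k+1}=p_{k+1}$ for these $k$.*

*Proof.* It suffices to show that every infinite set of such indices has a subsequence along which $\lim\|g_{k+1}\|>\epsilon/\bar t$, $\lim(-g_{k+1}^Tp_{k+1})>0$, and $\limsup V_k/V_{k+1}<1$.

By compactness and (14), we may assume that $x_k$, $x_{k+1}$, $\tau_k$, and $b_k$ converge to $x$, $x'$, $\tau$, and $b$. Put $h=\nabla f(x)$ and $g=\nabla f(x')$. By Assumption 3, $f$ is constant on $[x,x']$. Hence both gradients are orthogonal to $x'-x$, and $s_k^Ty_k\to0$. Assumption 2 and Lemma 4 give $\|g\|>\epsilon/\bar t$. We also use the identity
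$$\frac{V_k}{V_{k+1}}=\frac{\nu_k\|p_{k+1}\|}{-g_{k+1}^Tp_{k+1}}\Big(\frac{\|g_{k+1}\|}{\|g_k\|}\Big)^{\gamma},$$
which is valid when the denominator is positive.

*Case 1: $g=h$.* By (14), (16), and $\nu_k\to0$,
$$|b|\le \frac{T\|x'-x\|}{\sqrt3\,\|h\|}<1.$$
By (11), $-g_{k+1}^Tp_{k+1}\to(1-b)\|h\|^2>0$. Since $y_k\to0$, (12) gives $\nu_k\|p_{k+1}\|\to0$. Thus $V_k/V_{k+1}\to0$.

*Case 2: $g\ne h$.* Then $x\ne x'$, so $A_k\to0$, and (14) gives $b=0$. By (11) and (12),
$$-g_{k+1}^Tp_{k+1}\to N=(1-\tau)\|g\|^2+\tau g^Th,\qquad \limsup\nu_k\|p_{k+1}\|\le(1-\tau)\|g\|\|g-h\|.$$
If $\tau=1$, then $N=g^Th>0$ and $V_k/V_{k+1}\to0$. If $\tau<1$, then (9) gives $\tau\ge-\sigma(1-\tau)$. Since $g^Th>0$,
$$N\ge(1-\tau)\|g\|\big(\|g\|-\sigma\|h\|\big)>0.$$
Now (17) gives $\limsup V_k/V_{k+1}<1$. ∎

**Theorem 1.** *Under Assumptions 1–3, Algorithm 1 satisfies $\lim_{k\to\infty}\|g_k\|=0$.*

*Proof.* Otherwise, there are $\epsilon>0$ and indices $k_i\to\infty$ with $\|g_{k_i}\|\ge\bar t\epsilon$. We may assume that (18) applies from $k_1$ onward.

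If $\|g_k\|\ge\epsilon$ for all $k\ge k_i$, then $V_k$ would tend to infinity, contrary to Lemma 2. So there is a first index $m_i>k_i$ with $\|g_{m_i}\|<\epsilon$. For $k_i\le k\le m_i$, the norms $\|g_k\|$ lie between $\epsilon/\bar t$ and $\max_D\|\nabla f\|$. Therefore
$$\nu_k\le K_1q^{m_i-k}\nu_{m_i},\tag{19}$$
where the constants $K_1,K_2,\dots$ are independent of $i$ and $k$.

By (14), the vectors $w_k$ are bounded. For $k_i\le k<m_i$, we have $\|p_{k+1}\|\ge r_0/\nu_{k+1}$ by (18), and $p_{k+1}+w_k$ is parallel to $u_k$. Hence
$$\min_\pm\|u_{k+1}\pm u_k\|\le\frac{2\|w_k\|}{\|p_{k+1}\|}\le K_2\nu_{k+1}.$$
Summing and using (19), we obtain
$$\min_\pm\|u_k\pm u_{k_i}\|\le K_3q^{m_i-k}\nu_{m_i}.$$
Each step has length at most $\operatorname{diam}D$. A second summation shows that the polygonal path $x_{k_i},x_{k_i+1},\dots,x_{m_i}$ lies within $K_4\nu_{m_i}\to0$ of the line $x_{k_i}+\mathbb Ru_{k_i}$.

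Pass to a subsequence on which $x_{k_i}\to x$, $x_{m_i}\to x'$, and $u_{k_i}\to u$. Then $x'\in x+\mathbb Ru$, and
$$\|\nabla f(x)\|\ge\bar t\epsilon,\qquad \|\nabla f(x')\|\le\epsilon.$$
Let $z$ lie strictly between $x$ and $x'$. For large $i$, the path meets the hyperplane $z+u^\perp$ at a point $z_i$, and $z_i\to z$. Each $z_i$ belongs to a step $[x_k,x_{k+1}]$ with $k\ge k_i$ and $\|g_k\|\ge\epsilon$. Applying Assumption 3 to a convergent subsequence of these steps gives $f(z)=f_\infty$.

Thus $[x,x']\subset D$ is a level segment. Assumption 2 and Lemma 4 give $\|\nabla f(x')\|>\|\nabla f(x)\|/\bar t\ge\epsilon$, a contradiction. ∎

**Corollary 1.** *Under Assumption 1, $\|g_k\|\to0$ in each of the following situations.*

*(i) The function $f$ is convex, the Wolfe steps are arbitrary, and every level segment in $D$ with gradient $h\ne0$ is shorter than $\sqrt3\,\|h\|/T$. In particular, if $f$ is strictly convex, then $x_k$ converges to its minimizer.*

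*(ii) The function $f$ satisfies Assumption 2, and the steps come from Algorithm 2. This includes every $f$ without level segments in $D$, and hence every real analytic $f$.*

*Proof.* A convex $f$ has constant gradient on a level segment $[x,x']$, since both endpoints minimize $f-\nabla f(x)^T(\cdot)$. So (15) is automatic in (i). An analytic function that is constant on a segment in $D$ is constant on the whole line, which Assumption 1 excludes. Now apply Lemma 3 and Theorem 1. In the strictly convex case, every cluster point is the unique minimizer. ∎

**Remark 1.** The Dai–Liao vector with parameter $\theta\ge0$ is $p=-g+(g^Ty-\theta g^Ts)s/(s^Ty)$, and $\theta=0$ gives HS. It satisfies (11) and (12) with $w=g$ and with the terms $\tau^2s^Ty$ and $T\|s\|$ multiplied by $\theta$. Since (16) was used only to bound $b$, Theorem 1 holds for these untruncated methods without (16). In particular, with the replacement in Step 4, they satisfy $\|g_k\|\to0$ for every convex function obeying Assumption 1 and all Wolfe steps.

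We now return to the hypotheses of [1].

**Theorem 2.** *Let $f$ be uniformly convex on $\mathbb R^n$ with constant $\mu$, with $L$-Lipschitz gradient and minimum $f^*$. Put $\kappa=L/\mu$ and $m=\lceil2+\ln\kappa\rceil$. For all Wolfe steps, Algorithm 1 satisfies*
$$f_k-f^*\le\Big(1-\frac{\rho(1-\sigma)^2}{1600(\kappa+\mu^{-2})}\Big)^{\lfloor k/m\rfloor}(f_0-f^*).\tag{20}$$

*Proof.* The standard inequalities [17, Section 2.1] and (3) give
$$\max\Big\{\frac{\|y\|^2}{2L},\frac{\mu\|s\|^2}2\Big\}\le f_{k+1}-f_k-h^Ts\le\frac{f_k-f_{k+1}}\rho.$$
Put $\epsilon=(1-\sigma)/40$, and call the step *slow* if
$$f_k-f_{k+1}\le\frac{\rho\epsilon^2\|h\|^2}{2(L+1/\mu)}.$$
For a slow step, $\|y\|\le\epsilon\|h\|$ and $\|s\|\le\epsilon\|h\|$. Since $T\le1/(1-\sigma)$, Lemma 1 gives $|b|\le1/20$ and
$$\|w-h\|\le\tfrac3{40}\|h\|,\qquad\|g-\tau y-h\|\le\tfrac1{40}\|h\|.$$
By (11) and (12), $-g^Tp\ge\frac78\|h\|^2$ and $\|p\|\le\frac{87}{40}\|h\|/A$. Also $\|g\|\le\frac{41}{40}\|h\|$. Thus $d_{k+1}=p$, and the cosines $\zeta_k=\nu_k/\|g_k\|$ satisfy $\zeta_{k+1}\ge A/3$.

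Moreover, $A\ge1/\kappa$ and $A\ge(1-\sigma)\nu/\|y\|\ge40\zeta_k$. Hence
$$\zeta_{k+1}\ge\max\{1/(3\kappa),\,13\zeta_k\}.$$
If $m$ consecutive steps were slow, some cosine would be at least $13^{m-1}/(3\kappa)>1$. So each block of $m$ steps contains a step that is not slow. Since $\|h\|^2\ge2\mu(f_k-f^*)$, that step reduces $f_k-f^*$ by at least the factor in (20). ∎

## 5. Sharpness of the Two Constants

In this section $T=\sigma/(1-\sigma)$. We prescribe points, gradients, and values that obey the TCGS recurrence, and then fit a function to these data. The first lemma supplies the initial steepest descent step.

**Lemma 6.** *Fix $x_1$, $f_1$, $g_1$, and a unit vector $u$ that is not parallel to $g_1$ and satisfies $g_1^Tu<0$. Let $e$ be the unit vector along $g_1-(g_1^Tu)u$, and set*
$$x_0=x_1+e,\qquad g_0=Me,\qquad f_0=f_1+\sigma M.$$
*For large $M$, the step from $x_0$ to $x_1$ satisfies (3) and (5). Moreover, $p_1/\|p_1\|\to u$ as $M\to\infty$.*

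*Proof.* Since $s_0=-e$, (3) and (5) are immediate. Case II applies and $\tau\to0$, so (10) gives $p_1\to-g_1+(g_1^Te)e=-(g_1^Tu)u$. ∎

**Lemma 7** (Azagra and Mudarra [18]). *Let values $F(x)$ and vectors $G(x)$ be given on a subset of $\mathbb R^n$. Suppose that, for some $\Lambda>0$ and all $x,x'$ in that subset,*
$$F(x)-F(x')-G(x')^T(x-x')\ge\|G(x)-G(x')\|^2/(2\Lambda).\tag{21}$$
*Then some convex function on $\mathbb R^n$ with Lipschitz gradient has these values and gradients.*

**Theorem 3.** *For all $0<\rho\le\sigma<1$, there is a convex function on $\mathbb R^3$, with Lipschitz gradient and bounded level sets, that has the following properties.*

*(i) All its level segments lie in one level segment $S$, of length exactly $\sqrt3/T$, on which $\nabla f=e_3$.*

*(ii) Algorithm 1 has a run with strong Wolfe steps, $d_k=p_k$ for all $k\ge1$, and $g_k\to e_3$.*

*Thus Theorem 1 and Corollary 1(i) fail if equality is allowed in the length condition.*

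*Proof.* Put $\ell=\sqrt3/T$, $\epsilon_j=2^{-j}\epsilon_0$, and $\chi_j=(-1)^j$. The constants in $O(\cdot)$ and $\asymp$ depend only on $\sigma$. We first choose $\epsilon_0$ small and then $M$ large.

Write $X_j=x_{2j+1}$ for $j\ge0$ and $Y_j=x_{2j}$ for $j\ge1$. Their gradients will be, respectively,
$$G_j=\Big(-\chi_j\epsilon_j^2,\ 0,\ 1+\tfrac5{\sqrt3}\epsilon_j^2\Big),\qquad H_j=G_j+\epsilon_j^4(G_j+\chi_j\beta_je_1)+q_je_2,$$
where $\beta_j=\frac54\epsilon_j^2\big(1+T/(1+\epsilon_j)\big)$ and $q_j$ is specified below. We show inductively that the direction at $X_j$ is a positive multiple of a vector $U_j=(\chi_j,v_j,z_j)$ with
$$0<|v_j|\le\epsilon_j^5,\qquad|G_j^TU_j+\beta_j|\le\epsilon_j^4.\tag{22}$$
In particular, $z_j=O(\epsilon_j^2)$. Lemma 6 gives (22) for $j=0$, with $e=e_3+O(\epsilon_0^2)$.

*The long step.* Write $\epsilon=\epsilon_j$, and set $q_{j+1}=\frac{63}{64}\sqrt3\,v_j$. Take $Y_{j+1}=X_j+\lambda U_j$, with $\lambda\in[\ell/2,2\ell]$ to be chosen. For this step,
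$$y=\tfrac54\epsilon^2(\chi_j,0,-\sqrt3)+O(\epsilon^4),\qquad\tau=1+\frac{G_j^TU_j}{y^TU_j}=-\frac T{1+\epsilon}+O(\epsilon^2).$$
Thus $-T<\tau<0$, which gives (5). The determinant of $G_j,y,U_j$ has modulus $|q_{j+1}|(1+O(\epsilon^2))\ne0$, so Case I applies. Up to errors $O(\epsilon^2)$, we have $A=1/2$, $B=-\sqrt3/2$, and $C=0$. Hence (13) and (10) give
$$b=\frac\lambda{\ell(1+\epsilon)}+O(\epsilon^2),\qquad w=(1-b)G_j+y,\qquad a=O(1).$$
It follows that $G_{j+1}^Tp=b-1+O(\epsilon^2)$, uniformly in $\lambda$. By continuity, we can choose $\lambda$ so that $G_{j+1}^Tp=0$. Then
$$\lambda=\ell(1+\epsilon)+O(\epsilon^2),\qquad w=O(\epsilon^2),\qquad a\lambda=\sqrt3+O(\epsilon^2).$$
The second component of $p$ is $a\lambda v_j-q_{j+1}$. So $p$ is a positive multiple of a vector $U'=(\chi_j,v',z')$ with $v'=v_j(1/64+O(\epsilon^2))$ and $z'=O(\epsilon^2)$. It is a descent direction, because
$$H_{j+1}^TU'=-\epsilon_{j+1}^4\beta_{j+1}+O(\epsilon^{10}).\tag{23}$$

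*The short step.* Take $X_{j+1}=Y_{j+1}+\epsilon_{j+1}^2U'$. Since $G_{j+1}^TU'=0$, (5) holds and $\tau=b=0$. By (10) and (23), the next direction is the descent direction
$$-G_{j+1}-\beta_{j+1}^{-1}\big(1+O(\epsilon^2)\big)U'.$$
It is a positive multiple of a vector $U_{j+1}$ of the required form, with $0<|v_{j+1}|\le|v_j|/32$. The conjugacy relation in (10) reads
$$\epsilon_{j+1}^4\big(G_{j+1}^TU_{j+1}+\beta_{j+1}\big)+q_{j+1}v_{j+1}=0.$$
The expression in parentheses is therefore $O(\epsilon^6)$, and (22) holds for $j+1$.

*The function values.* We have $X_{j+1}-X_j=\chi_j\ell(1+\epsilon_j)e_1+O(\epsilon_j^2)$. After a translation, both $X_j$ and $Y_j$ therefore equal
$$-\chi_j\ell\big(\tfrac12+\tfrac23\epsilon_j\big)e_1+O(\epsilon_j^2).\tag{24}$$
Assign the values
$$f(X_j)=e_3^TX_j+\tfrac{2\ell}9\epsilon_j^3,\qquad f(Y_j)=f(X_j)-\sigma H_j^T(X_j-Y_j).$$
Then $f(Y_j)=e_3^TY_j+\frac{2\ell}9\epsilon_j^3+O(\epsilon_j^4)$. The short steps satisfy (3) by definition. The long steps satisfy it because
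$$\frac{f(Y_{j+1})-f(X_j)}{G_j^T(Y_{j+1}-X_j)}=1-\frac{\epsilon_j^2}{\beta_j}+O(\epsilon_j)=1-\tfrac45(1-\sigma)+O(\epsilon_j)>\sigma.$$

*Convexity of the data.* We verify (21) for three kinds of pairs.

First, let $x\in\{X_i,Y_i\}$ and $x'\in\{X_j,Y_j\}$ with $i\ne j$, and put $\epsilon=\max\{\epsilon_i,\epsilon_j\}$. By (24), the left side of (21) is
$$\tfrac{2\ell}9(\epsilon_i^3-\epsilon_j^3)+\ell\epsilon_j^2\Big[\tfrac12+\tfrac23\epsilon_j-\chi_i\chi_j\big(\tfrac12+\tfrac23\epsilon_i\big)\Big]+O(\epsilon^4).$$
This is at least
$$\tfrac{2\ell}9(\epsilon_i-\epsilon_j)^2(\epsilon_i+2\epsilon_j)+O(\epsilon^4)\ge\ell\epsilon^3/20,$$
while the squared gradient difference is $O(\epsilon^4)$.

Second, for the pair $X_j,Y_j$, the two left sides are $\sigma$ and $1-\sigma$ times $|H_j^T(X_j-Y_j)|\asymp\epsilon_j^8$. The squared gradient difference is $O(\epsilon_j^8)$.

Third, for a pair containing $x_0$, the two left sides are $\sigma M+O(1)$ and $M(1-\sigma+O(\epsilon_0^2))+O(1)$. The squared gradient difference is $O(M^2)$.

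Hence (21) holds with a single constant $\Lambda$.

*Removal of other level segments.* Let $P_\pm=\pm\frac\ell2e_1$, $S=[P_-,P_+]$, and
$$E(x)=\|x-P_+\|+\|x-P_-\|-\ell.$$
Put $\varphi=\Phi\circ E$, where $\Phi(0)=\Phi'(0)=0$ and $\Phi''(t)=\min\{t,1\}^5$ for $t\ge0$. Then $\varphi$ is convex and grows quadratically. Since $E\le2\|x-P_\pm\|$, off $S$ we have
$$\|\nabla^2\varphi\|\le4\Phi''(E)+4\Phi'(E)/E\le8\min\{E,1\}^5.$$
Thus $\nabla\varphi$ is Lipschitz.

If $\varphi$ is affine on a segment, strict convexity and monotonicity of $\Phi$ force $E$ to be constant there. Both distances are then affine on the segment, so it lies on the line through $P_\pm$, and hence in $S$.

On $[Y_j,X_j]$, we have $E=O(\epsilon_j)$. Subtracting the values and gradients of $\varphi$ from the data changes the left sides of (21) by $O(\epsilon^6)$, $O(\epsilon_j^9)$, and $O(1)$ for the three kinds of pairs. It preserves the stated orders of the gradient differences. Lemma 7 therefore gives a convex interpolant $F$ of the modified data.

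The function $f=F+\varphi$ interpolates the original data. It is convex and coercive, and it has a Lipschitz gradient. It is affine on no segment that is not contained in $S$. By continuity, $f(P_\pm)=0$ and $\nabla f(P_\pm)=e_3$. Convexity gives $f=0$ and $\nabla f=e_3$ on $S$. ∎

**Theorem 4.** *For all $0<\rho\le\sigma<1$ and $c'>c_\sigma$, there is a function on $\mathbb R^2$, with Lipschitz gradient and bounded level sets, that satisfies Assumption 2 with $c'$ in place of $c_\sigma$. For this function, Algorithm 1 has a run with strong Wolfe steps that satisfies Assumption 3, with $d_k=p_k$ and $\|g_k\|\ge1$ for all $k\ge1$.*

*Proof.* Choose $t\in(\bar t,1/\sigma)$ with $c_t=(t-1)^2/t<c'$. Since $c_t>c_\sigma$,
$$\lambda=\frac{(1-\sigma t)(t-\sigma)}{(t-1)^2}=\frac{(1-\sigma)^2}{c_t}-\sigma\in(0,1).$$
Put $\ell=1/(2T)$. The implied constants below depend only on $\rho$, $\sigma$, and $t$.

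*The iterates.* Lemma 6 starts a run with $\|g_1\|=t$ and $\nu_1$ as small as we wish. For $k\ge1$, prescribe $\|g_k\|=t$ for odd $k$ and $\|g_k\|=1$ for even $k$. Choose $g_{k+1}$ on the same side of $\mathbb Ru_k$ as $g_k$, with $g_{k+1}^Tu_k=-\sigma\nu_k$. Then (5) holds, $\tau=-T$, and the angle between $g_k$ and $g_{k+1}$ is $O(\nu_k)$. For odd $k$, take
$$\|s_k\|=\|s_{k+1}\|=\ell+\sqrt{\nu_k}.$$

In the plane, $b=0$. Equations (9)–(11) give
$$-g^Tp=(1+T)\|g\|(\|g\|-\sigma\|h\|)+O(\nu),$$
$$p=\frac{(1+T)\|g\|(\|g\|-\|h\|)}{\nu}\,u_k+O(1).$$
Thus $p$ is a descent direction, and
$$\frac{\nu_{k+1}}{\nu_k}=\frac{\|g\|-\sigma\|h\|}{\big|\|g\|-\|h\|\big|}+O(\nu_k),\qquad u_{k+1}=(-1)^ku_k+O(\nu_k).$$
It follows that $\nu_{k+2}=(\lambda+O(\nu_k))\nu_k$, so $\nu_k$ decays geometrically. For odd $k$, we also have $x_{k+2}-x_k=O(\nu_k)$. After a rigid motion, therefore,
$$g_k=\|g_k\|e_2+O(\nu_k)\quad(k\ge1),$$
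$$x_k=O(\nu_k),\qquad x_{k+1}=\pm(\ell+\sqrt{\nu_k})e_1+O(\nu_k)\quad(k\text{ odd}).$$

*The function values.* By (10) and $\|p_{k+1}\|\asymp1/\nu_k$, we have $y_k^Ts_{k+1}=O(\nu_k^2)$. For odd $k$, this gives
$$te_2^T(x_{k+2}-x_k)=g_k^Ts_k+g_{k+1}^Ts_{k+1}+O(\nu_k^2).\tag{25}$$
For odd $k$, assign $f_k=te_2^Tx_k$ and $f_{k+1}=f_k+g_k^Ts_k$. By (25), all steps satisfy (3). Equation (25) also shows that the heights $e_2^Tx_k$ of the odd iterates, and their successive decrements, are positive and of exact order $\nu_k$.

*Interpolation.* Let $S=[-\ell e_1,\ell e_1]$. Begin with the function $\Theta(\xi_1)\xi_2$, where $\Theta$ is smooth, $1\le\Theta\le t$, $\Theta=t$ for $|\xi_1|\le\ell/3$, and $\Theta=1$ for $|\xi_1|\ge2\ell/3$. It matches the values at the odd iterates. Its other errors in value and gradient at $x_k$, $k\ge1$, are $O(\nu_k)$.

Surround $x_k$ by a disc of radius $r\nu_k$ for odd $k$ and $r\sqrt{\nu_k}$ for even $k$. For small fixed $r>0$, these discs are disjoint from each other and from $S$. In each disc, correct the errors by adding an affine function times a scaled smooth cutoff. The corrections have disjoint supports and uniformly bounded Hessians, and they tend to zero in $C^1$. Their sum therefore has a Lipschitz gradient and vanishes on $S$ together with its gradient.

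Next, alter the function smoothly at distance greater than $1/2$ from $S$, so that it matches the data at $x_0$ and equals $\|\xi\|^2$ far away. Call the result $F$. It is smooth outside the compact set $Z=S\cup\{x_k:k\ge0\}$.

*Removal of other level segments.* Let $\mathcal X$ be the closure of $C_c^\infty(\mathbb R^2\setminus Z)$ in the uniform $C^2$ norm, and put
$$Z_m=\{\xi:\|\xi\|\le m,\ \operatorname{dist}(\xi,Z)\ge1/m\}.$$
Let $\mathcal U_m$ consist of those $\phi\in\mathcal X$ for which $F+\phi$ has no level segment of length $1/m$ in $Z_m$. By compactness, $\mathcal U_m$ is open.

It is also dense. Indeed, approximate $F+\phi$ in $C^2$ near $Z_m$ by a polynomial. Add a small multiple of a high even power of $\|\xi\|$, so that the polynomial is coercive and hence constant on no segment. Then splice it in with a fixed cutoff that equals $1$ on $Z_m$ and is supported off $Z$.

By Baire's theorem, some $\phi$ belongs to every $\mathcal U_m$. The function $f=F+\phi$ retains the data, the Lipschitz gradient, and the bounded level sets. Any segment not contained in $S$ has a subsegment disjoint from $Z$, so all level segments of $f$ lie in $S$.

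On $S$, we have $f=0$ and $\nabla f=\Theta(\xi_1)e_2$. Thus $\|g-h\|^2\le c_t\|g\|\|h\|$ for any two gradients there, and (16) holds because $2\ell T=1$. Finally, all limits of steps lie in $S$, which gives Assumption 3. ∎

## 6. Conclusion

In the convergence theorem for TCGS, uniform convexity and Lipschitz continuity of the gradient can be replaced by two inequalities on level segments, and the lower limit can be replaced by a limit. This holds for all Wolfe steps on quasiconvex functions and for the steps of Algorithm 2 on general functions, always with a bounded level set. The constants $\sqrt3$ and $(1-\sigma)^2/(1+\sigma)$ are optimal over the class of strong Wolfe runs satisfying Assumption 3. We do not claim that the inequalities are necessary for each individual function or line search, or that the rate in Theorem 2 is optimal.
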